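\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\oL}{\overline{\mathcal{L}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{How Augmentation Schedules select the Margin of Deep Classifiers}
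\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of jointly scheduling learning rate and data augmentation is understood for linear regression. We analyze it for deep ReLU networks trained by SGD with the cross-entropy loss. If the learning rate is $t^{a-1}$ and an augmented input appears with frequency $t^{-I}$, then training demands a margin of $(a-I)\log t$ at that input when $I<a$, and demands nothing when $I>a$. For all but finitely many $a$, we prove that if the rescaled weights stay bounded, they approach either the KKT points of the minimum norm problem with these constraints or the critical points of an explicit loss exponent. For networks of any depth we give initializations from which the first alternative holds with high probability, with no assumption on the trajectory. For linear models we obtain a unique limit from every initialization.

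For additive Gaussian noise the critical variance is $c/\log t$. Faster decay leads to the same margin problem as no augmentation. The critical decay imposes worst-case robustness on balls of radius $\sqrt{2ac}$. When that radius is out of reach, bounded runs that fit the clean data approach stationary points of the robust radius itself.
\end{abstract}

\section{Introduction}\label{sec:intro}

An augmentation policy has strength parameters, and it is common to tune them by search or to vary them during training \cite{cubuk,ho}. Hanin and Sun \cite{hs} asked what such a schedule does to optimization. For linear regression with the square loss, they gave conditions under which augmented gradient descent follows the minimizers of a time-varying proxy loss to their limit. They left open the cases of neural networks and of the cross-entropy loss, as well as the comparison between different ways of combining augmentations.

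Under cross-entropy the weights of a network that fits its data diverge, so there is no limiting minimizer to follow. The theory of implicit bias handles this by showing that the direction of the weights approaches a KKT point of a margin problem \cite{soudry,lyuli,ss}. That theory concerns a fixed finite training set, and its answer depends on which examples are present but not on how often they appear. It therefore cannot describe a schedule. Nor does it apply to Gaussian noise, which presents every input with every label. We address two questions:
\begin{enumerate}
\item Which augmented inputs have a lasting effect, and how does this depend on the learning rate?
\item Which classifier does the joint schedule select?
\end{enumerate}

To describe the answer, take a network of depth $L$ and a learning rate $\eta_t=t^{a-1}$ with $0<a<1$. Suppose the augmented example $\omega$ has probability, or density, $t^{-I(\omega)+o(1)}$ at step $t$. Write $m(v,\omega)$ for its margin under weights $v$. We show that the rescaled weights $\theta_t/(\log t)^{1/L}$ are governed by the \emph{discounted margin problem}
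\begin{equation}\label{eq:P}
\text{minimize } \tfrac12|v|^2\qquad\text{subject to}\qquad m(v,\omega)\ge a-I(\omega)\quad\text{whenever } I(\omega)<a .
\end{equation}
Informally, $\omega$ receives a total learning rate of $t^{a-I(\omega)}$ by time $t$. Its gradient decays exponentially in its margin, so it stops pushing once that margin is $(a-I(\omega))\log t$. Our contributions are as follows.
\begin{itemize}
\item[1.] We classify the long-time behavior of discrete, multiclass SGD on nonsmooth networks under general augmentation schedules (Theorem \ref{thm:main}). No separability is assumed, and biases and skip connections are allowed. We then prove convergence to the KKT points of \eqref{eq:P} from explicit initializations of deep networks (Theorem \ref{thm:deep}), and to its unique solution from every initialization of a linear model (Theorem \ref{thm:linear}).
\item[2.] We apply these results to Gaussian noise (\S\ref{sec:noise}) and to mixed and composed transformations (\S\ref{sec:compose}). Gaussian noise changes the limit problem only if its variance decays no faster than $1/\log t$, and at that rate it enforces a worst-case robustness constraint. For linear classifiers we find the limit for every value of $\lim\sigma_t^2\log t<\infty$, with a sharp transition at an explicit value (Theorem \ref{thm:gauss}).
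\end{itemize}

\section{Related Work}\label{sec:related}

The proxy loss of an augmentation goes back to \cite{bishop,chapelle}. For linear classifiers, \cite{tong,chapelle} observed that minimizers of the error under Gaussian noise tend to the maximum margin separator as the noise vanishes. This is a statement about minimizers, and it does not say which schedules let SGD find them. The article \cite{rajput} asks how many augmented points force a positive margin. Dynamical results include \cite{hs} for linear regression, \cite{dinghu} for kernel regression, and \cite{shalova} for small noise near a manifold of finite minimizers.

The closest results to ours concern margin maximization on a fixed finite training set. Lyu and Li \cite{lyuli} treat homogeneous networks under gradient flow and smooth gradient descent, and Ji and Telgarsky \cite{jt} prove that the direction of the flow converges. Cai et al.\ \cite{cai} reduce non-homogeneous networks to their top-degree part, an idea we also use. Schechtman and Schreuder \cite{ss} treat constant-step SGD on nonsmooth homogeneous networks, on the event that the normalized margin stays bounded away from zero. Like them, we view normalized iterates as a stochastic approximation of a differential inclusion \cite{bhs,ddkl}.

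Unequal margins have been obtained by changing the loss \cite{kini}, since fixed sample weights have little lasting effect \cite{byrd}. Robust margins have been obtained by adversarial training \cite{lyuzhu}, whereas ordinary training can select non-robust networks \cite{vardi}. The recent work \cite{wang} shows that annealing a parameter of the optimizer can change the implicit bias. We know of no earlier result that identifies the implicit bias of cross-entropy training under an augmentation schedule, even for linear models.

Our proofs use the conservative calculus of Bolte and Pauwels \cite{bp} and Pauwels' formula for differentiating a nonsmooth parametric minimum \cite{pauwels}. Limits of gradients of entropic smoothings are studied in \cite{alcantara,le}. The scale $1/\log t$ is familiar from simulated annealing \cite{hajek}.

\section{Margin maximization under time-varying augmentation}\label{sec:main}

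There are $K\ge2$ classes, and $\ell(u,y)=\log\sum_k e^{u_k-u_y}$ is the cross-entropy loss. The margin of a logit vector $u$ is $u_y-\max_{k\ne y}u_k$. All norms are Euclidean. ``Definable'' refers to a fixed o-minimal structure \cite{vdd}, and little is lost by reading it as ``semialgebraic''. We assume (N), (S) and (A) below throughout.

\paragraph{(N) The network.} The logits are $f(\theta,1,x)$, where $f:\R^d\times\R\times\R^n\to\R^K$ is definable and locally Lipschitz, and for some $L\ge1$,
\[
f(\rho\theta,\rho\eps,x)=\rho^Lf(\theta,\eps,x)\qquad(\rho>0).
\]
Jacobians in $(\theta,x)$ are taken from a nonempty set $\cD(\theta,\eps,x)$ of pairs $(A,B)$. The map $\cD$ has a closed definable graph, and $\cD(\rho\theta,\rho\eps,x)$ consists of the pairs $(\rho^{L-1}A,\rho^LB)$. For $|\theta|,|\eps|\le1$ we have $|f|+|A|+|B|\le C(1+|x|)^C$. For fixed $\eps$, along any Lipschitz curve $(\theta(u),x(u))$ and for almost every $u$,
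\begin{equation}\label{eq:chain}
\tfrac{d}{du}f=A\theta'+Bx'\qquad\text{for all }(A,B)\in\cD(\theta(u),\eps,x(u)).
\end{equation}

This covers ReLU networks built from dense or convolutional layers, pooling, biases and skip connections. Multiply each bias and skip connection by the power of $\eps$ that makes the degrees match, and let $\cD$ be the set of possible outputs of backpropagation. Then \eqref{eq:chain} holds by \cite[\S5]{bp}. The function $f(\theta,0,x)$ is the top-degree part of the network. For a homogeneous network it is the network itself.

\paragraph{(S) The schedule.} The learning rate satisfies $0<\eta_t=O(t^{-\delta})$ for some $\delta>0$. There is a strictly increasing scale $1\le s_t\to\infty$ for which the limit
\[
a:=\lim_{t\to\infty}\frac1{s_t}\log\frac{\eta_t}{s_{t+1}-s_t}\in(0,\infty]
\]
exists. The \emph{standard schedule} is $\eta_t=t^{a-1+o(1)}$ with $0<a<1$ and $s_t=\log t$.

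\paragraph{(A) The augmentation.} An augmented example is indexed by a point $\omega$ of a finite disjoint union $\Omega$ of closed definable smooth submanifolds, without boundary, of a Euclidean space. Single points are allowed. We write $d\omega$ for Riemannian volume and assume $\int e^{-|\omega|}d\omega<\infty$. At step $t$,
\[
\omega\ \text{has law}\ e^{-s_tI_t(\omega)}d\omega,\qquad\text{the input is }X_t(\omega),\qquad\text{the label is }y(\omega).
\]
The label is constant on each submanifold. The maps $I_t,X_t$ are $C^1$ and converge, locally uniformly together with their first derivatives, to definable maps $I,X$. Finally, $I_t\ge|\omega|/C-C$ and $|X_t|\le C(1+|\omega|)^C$. We call $I$ the \emph{rate}. Here are three examples for a dataset $(x_i,y_i)_{i\le N}$.
\begin{itemize}
\item \textbf{Gaussian noise.} For noise $\cN(0,\sigma_t^2\Sigma)$ with $\sigma_t^2s_t\to c<\infty$, take $\omega=(i,\zeta)$ with $i$ uniform and $\zeta\sim\cN(0,s_t^{-1}\mathrm{Id})$. Then $I=|\zeta|^2/2$ and $X=x_i+\sqrt c\,\Sigma^{1/2}\zeta$.
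\item \textbf{Crops, flips and masks.} Here $\Omega$ is finite. An outcome of probability $t^{-\chi+o(1)}$ has rate $\chi$ under the standard schedule.
\item \textbf{Random magnitudes.} A parameter drawn uniformly from a compact manifold has rate $0$. This includes Haar random projections. It also includes magnitudes uniform on an interval, since the height of a uniform point of $S^2$ is uniform.
\end{itemize}

Training starts at some step $t_0$. Each step uses a batch $\mathcal B_t$ of any prescribed size, independent of the past, each of whose members has the law above. The update is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\frac{\eta_t}{|\mathcal B_t|}\sum_{\omega\in\mathcal B_t}A^\cT\nabla\ell\big(f(\theta_t,1,X_t(\omega)),y(\omega)\big),
\end{equation}
where $(A,B)$ is a fixed Borel selection of $\cD$ evaluated at $(\theta_t,1,X_t(\omega))$. Following \cite{hs}, the \emph{proxy loss} $\oL_t(\theta)$ is the expected loss of an example at step $t$.

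\subsection{A general classification theorem}

Let $m(v,\omega)$ be the margin of $f(v,0,X(\omega))$ for the label $y(\omega)$. Define the rescaled weights and the \emph{loss exponent} by
\[
v_t:=s_t^{-1/L}\theta_t,\qquad J(v):=\min_{\omega\in\Omega}\big[I(\omega)+m(v,\omega)_+\big].
\]
We call the minimizers $\omega$ \emph{active} at $v$. A point $v$ is feasible for \eqref{eq:P} exactly when $J(v)\ge a$.

Let $\cM(v,\omega)$ be the set of generalized gradients of $m$ in $(v,\omega)$. Precisely, it is the convex hull of the pairs
\[
\big(A^\cT(\be_y-\be_k),\ dX(\omega)^\cT B^\cT(\be_y-\be_k)\big),
\]
where $(A,B)\in\cD(v,0,X(\omega))$ and $k$ is a wrong class with the largest logit. Call $\lambda\in[0,1]$ \emph{admissible} if $\lambda=1$ when $m(v,\omega)>0$ and $\lambda=0$ when $m(v,\omega)<0$. The generalized gradient of $J$ is
\begin{equation}\label{eq:D}
D(v):=\conv\big\{\lambda p:\ \omega\text{ active},\ (p,q)\in\cM(v,\omega),\ \lambda\text{ admissible},\ \nabla I(\omega)+\lambda q=0\big\}.
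\end{equation}

\begin{definition}
A point $v$ is \emph{critical} if $0\in D(v)$, and then $J(v)$ is a \emph{critical value}. We call $a$ \emph{regular} if it is not a critical value. A point $v$ is a \emph{KKT point} of \eqref{eq:P} if $J(v)=a$ and $v\in\mu D(v)$ for some $\mu>0$.
\end{definition}

In particular, a KKT point is feasible and is a finite combination of gradients of tight constraints:
\begin{equation}\label{eq:kkt}
v=\sum_l\mu_lp_l,\qquad\mu_l>0,\qquad(p_l,q_l)\in\cM(v,\omega_l),\qquad m(v,\omega_l)=a-I(\omega_l)\ge0 .
\end{equation}

\begin{theorem}\label{thm:main}
There are only finitely many critical values. If $a$ is regular, then from any initialization, almost surely exactly one of the following holds.
\begin{itemize}
\item[(i)] \emph{The run fits.} The sequence $|v_t|$ has a finite limit, every limit point of $v_t$ is a KKT point of \eqref{eq:P}, and $\oL_t(\theta_t)=e^{-(a+o(1))s_t}$.
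\item[(ii)] \emph{The run stalls at some level $j<a$.} The sequence $v_t$ is bounded, every limit point is critical with $J=j$, and $\oL_t(\theta_t)=e^{-(j+o(1))s_t}$.
\item[(iii)] \emph{The run escapes.} The sequence $v_t$ is unbounded and has no feasible limit point.
\end{itemize}
\end{theorem}

Thus a single feasible limit point implies both boundedness and convergence to the KKT set. Under the standard schedule the proxy loss of a fitting run is $t^{-a+o(1)}$.

The condition $\nabla I+\lambda q=0$ in \eqref{eq:D} is essential to the proof. With a continuum of augmented inputs, an active input can sit on a ReLU kink for a whole open set of weights. The individual gradients at that input then need not be gradients of $J$. An integration by parts shows that SGD averages the two sides of the kink in exactly the proportions that this condition prescribes (Lemma \ref{lem:laplace}).

\subsection{Convergence without assumptions on the trajectory}

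The next two results rule out stalling and escape. Call $\omega$ \emph{visible} if $I(\omega)\le a$.

\begin{theorem}\label{thm:deep}
Let $a<\infty$ be regular and $L\ge2$. Suppose $\theta=(W,w)$ and $f=W\phi(w,\eps,x)$, where $\phi$ satisfies (N) with degree $L-1$ and $\cD$ is given by the product rule. Let $w^\circ$ be hidden weights whose features separate the visible examples, meaning that for some $U$ the logits $U\phi(w^\circ,0,X(\omega))$ have positive margin for all visible $\omega$.

Then for every sufficiently large $M$, the run started at step $t_0$ from
\[
W=0,\qquad w=Ms_{t_0}^{1/L}w^\circ
\]
fits with probability tending to $1$ as $t_0\to\infty$.
\end{theorem}

All layers are trained, and the limit points satisfy the KKT conditions in all of the weights. Taking $t_0$ large is the usual offset in a schedule such as $(t+t_0)^{a-1}$. The hypothesis on $w^\circ$ is mild. If no visible input carries two labels, it holds with high probability for Gaussian weights in a suitably wide fully connected ReLU network of any depth (Lemma \ref{lem:features}).

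\begin{theorem}\label{thm:linear}
Let $f=\Phi(x)\theta$ be linear in the weights, with $A=\Phi(x)$. Suppose that $a<\infty$, that $\nabla I\ne0$ on $\{I=a\}$, and that some weight vector has positive margin on all visible examples. Then from any initialization, $\theta_t/s_t$ converges almost surely to the unique solution of \eqref{eq:P}.
\end{theorem}

\section{Special Case: Additive Gaussian Noise}\label{sec:noise}

\subsection{Deep networks}

Add $\cN(0,\sigma_t^2\mathrm{Id})$ noise to each input, with $\sigma_t^2s_t\to c\in[0,\infty)$. Write $m_i(v,x)$ for the margin of $f(v,0,x)$ with label $y_i$, and define the \emph{robust radius}
\[
\rad(v):=\inf\{|z|:\ m_i(v,x_i+z)\le0\text{ for some }i\}.
\]

\begin{corr}\label{cor:noise}
Suppose $a$ is regular.
\begin{itemize}
\item[(a)] If $c=0$ and $a<\infty$, the constraints in \eqref{eq:P} are $m_i(v,x_i)\ge a$, as they are without augmentation.
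\item[(b)] If $c>0$ and $a<\infty$, put $r=\sqrt{2ac}$. The constraints are
\begin{equation}\label{eq:parabola}
m_i(v,x_i+z)\ge a\Big(1-\frac{|z|^2}{r^2}\Big)\qquad\text{for all } i\text{ and all }|z|<r .
\end{equation}
In a fitting run, for each $r'<r$ the trained network is eventually correct on the whole ball of radius $r'$ around every $x_i$.
\item[(c)] If $c>0$ and the run stalls at level $j>0$, every limit point $v$ has $\rad(v)=\sqrt{2cj}$ and is stationary for $\rad$ in the following sense. There are finitely many points $x_{i_l}+z_l$ of zero margin with $|z_l|=\rad(v)$, generalized gradients $(p_l,q_l)$ of $m_{i_l}$ in $(v,x)$ at these points, and weights $\mu_l>0$, such that $q_l$ is a negative multiple of $z_l$ and
\begin{equation}\label{eq:radstat}
\sum_l\mu_l\frac{p_l}{|q_l|}=0 .
\end{equation}
\end{itemize}
\end{corr}

In the smooth case $p_l/|q_l|$ is the gradient in $v$ of the distance from $x_{i_l}$ to the decision boundary \cite{mma}. So \eqref{eq:radstat} is the first-order condition for maximizing the margin in \emph{input} space. A stalled run has $j>0$ as soon as one of its limit points has positive margin on the clean data.

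Let $r_0$ be half the smallest distance between differently labeled training points, and let $\eta_t$ decay like a power of $t$ with exponent in $(0,1)$. The corollary distinguishes three kinds of noise schedule.
\begin{itemize}
\item If $\sigma_t^2=o(1/\log t)$, the noise leaves the limit problem unchanged. This includes the power laws that select the minimum norm solution in \cite{hs}.
\item If $\sigma_t^2\sim c/\log t$ with $0<r<r_0$, no visible input carries two labels. By Theorem \ref{thm:deep} and Lemma \ref{lem:features}, SGD on a suitably wide and suitably initialized network then reaches the KKT set for \eqref{eq:parabola} with high probability. It becomes robust at every radius below $r$ without computing any adversarial example.
\item If $r>r_0$, then \eqref{eq:P} is infeasible, so every bounded run stalls. The same holds for $\sigma_t^2=(\log t)^{-b}$ with $0<b<1$, where we take $s_t=\sigma_t^{-2}$ and $a=\infty$.
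\end{itemize}

\subsection{A sharp transition for linear classifiers}

Take linearly separable data with labels $y_i=\pm1$ and margins $y_i\ip{\theta}{x}$. Add noise $\cN(0,\sigma_t^2\Sigma)$ with $\Sigma$ positive definite, and put $|v|_\Sigma=|\Sigma^{1/2}v|$. The best margin in the geometry of the noise is
\[
r_*:=\max_{|w|_\Sigma=1}\min_iy_i\ip w{x_i}>0,
\]
and it is attained at a unique $w_*$.

\begin{theorem}\label{thm:gauss}
Use the standard schedule, let $\sigma_t^2\log t\to c\in[0,\infty)$, and put $r=\sqrt{2ac}$. From any initialization the following hold almost surely.
\begin{itemize}
\item[(a)] If $r<r_*$, then $\oL_t(\theta_t)=t^{-a+o(1)}$, and $\theta_t/\log t$ converges to the vector $v$ of least Euclidean norm such that for all $i$,
\[
y_i\ip v{x_i}\ \ge\ \begin{cases}a+\frac c2|v|_\Sigma^2&\text{if }c|v|_\Sigma^2\le2a,\\ r|v|_\Sigma&\text{otherwise.}\end{cases}
\]
\item[(b)] If $r\ge r_*$, then $\oL_t(\theta_t)=t^{-r_*^2/(2c)+o(1)}$ and $\theta_t/|\theta_t|_\Sigma\to w_*$.
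\end{itemize}
\end{theorem}

At $c=0$ the limit is the ordinary support vector machine. From $c=r_*^2/(2a)$ onward the direction depends only on the data and on $\Sigma$, and the Euclidean bias of SGD has disappeared.

\section{Special Case: Mixing and Composing Augmentations}\label{sec:compose}

Let $T_1,\dots,T_h$ be fixed transformations of the input. Suppose $T_l$ is used at step $t$ with probability $t^{-\chi_l+o(1)}$, where $\chi_l\ge0$, and that the probability of using none of them is bounded below. A \emph{mixing} policy applies at most one transformation. A \emph{composing} policy decides on each independently and applies the chosen set $S$ in a fixed order, giving a map $T_S$. Put $\chi_S=\sum_{l\in S}\chi_l$.

\begin{corr}\label{cor:compose}
Under the standard schedule, every $a$ different from all the $\chi_S$ is regular. The constraints in \eqref{eq:P} are
\[
m_i(v,T_Sx_i)\ge a-\chi_S\qquad\text{whenever }\chi_S<a,
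\]
where $S$ ranges over all subsets for composing, and over subsets of size at most one for mixing.
\end{corr}

Constant probabilities have $\chi_l=0$, so tuning them does not change the limit problem. Their decay exponents do change it, and can assign to $T_l$ any fraction of the margin required on clean data. If each input coordinate is masked independently with probability $t^{-\chi}$, a fitting run is eventually correct on the training data under every deletion of fewer than $a/\chi$ coordinates. Larger deletions impose no constraint.

\section{Discussion and Limitations}\label{sec:discussion}

The schedule enters the limit problem only through the function $a-I$. One can therefore choose the margin wanted at each augmented input and read off a schedule that imposes it.

Several questions remain. For deep networks with arbitrary initialization we do not exclude escape, and we prove that stalling at a positive level occurs only in the linear case. Stalling at level $0$ carries almost no information. We identify limit points, but for nonlinear networks we do not prove that there is only one, or that it is a global optimum. We obtain the decay rate of the loss but no rate for the weights, which may move very slowly. Constant learning rates, normalization layers and the soft labels of Mixup lie outside our assumptions. Finally, our robustness statements concern neighborhoods of the training data and are not bounds on test error.

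\appendix

\section{Analytic lemmas}\label{app:analytic}

\subsection{Notation}

For a logit vector with margin $m$, let $\pi_k$ be the softmax probabilities and $\bar\pi=1-\pi_y$. Then $\ell=-\log(1-\bar\pi)$, and
\begin{equation}\label{eq:loss}
\tfrac12e^{-m_+}\le\bar\pi\le\ell\le Ke^{-m_+}(1+|m|),\qquad-\nabla\ell=\sum_{k\ne y}\pi_k(\be_y-\be_k).
\end{equation}
The ratio $\bar\pi/\ell$ tends to $1$ as $m\to\infty$ and to $0$ as $m\to-\infty$.

Put $\eps_t=s_t^{-1/L}$. At $\theta=v/\eps_t$ the logits are $s_tf(v,\eps_t,X_t(\omega))$. By homogeneity, the selected Jacobians are $(s_t\eps_t\hat A,s_t\hat B)$ with $(\hat A,\hat B)\in\cD(v,\eps_t,X_t(\omega))$. Taking expectations over the law of $\omega$ at step $t$, define
\[
P_t(v)=\E[\ell]=\oL_t(v/\eps_t),\qquad Q_t(v)=\E[\bar\pi],\qquad g_t(v)=-\E[\hat A^\cT\nabla\ell]/P_t(v).
\]
Finally, let $F(v,\omega)=I(\omega)+m(v,\omega)_+$ and
\[
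G(v,\omega)=\{(\lambda p,\nabla I(\omega)+\lambda q):\ (p,q)\in\cM(v,\omega),\ \lambda\text{ admissible}\}.
\]
Thus $D(v)$ is the convex hull of those $g$ for which $(g,0)\in G(v,\omega)$ at some active $\omega$.

Since $I$ is coercive, active points are bounded locally uniformly in $v$. Hence $J$ is locally Lipschitz. The maps $G$ and $D$ are locally bounded, with closed graphs and convex values, and $J,G,D$ are definable. Since $e^{-s_tI_t}$ is a probability density, $\min I=0$, and so $J(0)=0$.

\subsection{Geometry of the loss exponent}

Part (a) below is Pauwels' formula \cite{pauwels}. We include a proof because $\Omega$ is a manifold. We use definable choice and $C^1$ cell decomposition \cite{vdd}.

\begin{lemma}\label{lem:geometry}
\begin{itemize}
\item[(a)] Along a Lipschitz curve $v(u)$, for almost every $u$ we have $(J\circ v)'=\ip g{v'}$ for all $g\in D(v(u))$.
\item[(b)] There are finitely many critical values. For each $a$, the norm takes finitely many values on the KKT points.
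\item[(c)] If $0$ is written as a convex combination in \eqref{eq:D} with positive weights, then each $\omega$ involved has $m(v,\omega)\le0$ and $I(\omega)=J(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
Two Lipschitz functions of $u$ have equal derivatives almost everywhere on the set where they agree. Applying this to the maximum in $m$ and to the positive part, \eqref{eq:chain} shows that along any Lipschitz curve $(v(u),\omega(u))$, almost everywhere,
\begin{equation}\label{eq:chainF}
\tfrac d{du}F=\ip g{v'}+\ip h{\omega'}\qquad\text{for all }(g,h)\in G(v,\omega).
\end{equation}

Call a definable $C^1$ manifold $S\subset\R^d$ \emph{good} if $J|_S$ is $C^1$ and, for each $v\in S$, every $g\in D(v)$ projects onto the tangent space of $S$ as $\nabla(J|_S)(v)$. We show by induction on dimension that every definable set is a finite disjoint union of good manifolds. It suffices to treat a cell $S$ of positive dimension on which $J$ is $C^1$. Let $S'\subset S$ be the definable set where the projection property fails. At each $v\in S'$ it fails for some $g$ with $(g,0)\in G(v,\omega)$ and $\omega$ active.

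Suppose $\dim S'=\dim S$. Then we can choose such $\omega(v)$ and $g(v)$ to be $C^1$ on a nonempty open subset of $S$. There $J(v)=F(v,\omega(v))$. Along any $C^1$ curve in this subset, \eqref{eq:chainF} gives $(J\circ v)'=\ip{g(v)}{v'}$ almost everywhere, and hence everywhere by continuity. This contradicts the choice of $g$. So the closure of $S'$ in $S$ has smaller dimension. Its complement in $S$ is good, which completes the induction.

Partition $\R^d$ into good manifolds. For almost every $u$, both $v$ and $J\circ v$ are differentiable at $u$, and $u$ is not isolated in the preimage of the manifold $S$ containing $v(u)$. Then $v'(u)$ is tangent to $S$ and $(J\circ v)'=\ip{\nabla(J|_S)}{v'}$. This proves (a).

For (b), split the critical set into finitely many connected $C^1$ cells, each inside one good manifold. The derivative of $J$ along each cell vanishes, so $J$ is constant on it. Split the KKT set in the same way. On each cell $J=a$, so every $g\in D(v)$ is normal to the cell. Hence $v$ is normal to the cell, and $|v|$ is constant on it.

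For (c), homogeneity and \eqref{eq:chain} along a ray give $Av=Lf(v,0,x)$ for all $(A,B)\in\cD(v,0,x)$. Therefore $\ip{\lambda p}v=L\,m(v,\omega)_+\ge0$ for every term in \eqref{eq:D}. In a vanishing combination each of these numbers is zero.
\end{proof}

\subsection{Laplace asymptotics for the loss and its gradient}

\begin{lemma}\label{lem:laplace}
Let $t\to\infty$ and $v\to v^\circ$ along a sequence. Then
\[
-s_t^{-1}\log P_t(v)\to J(v^\circ),\qquad-s_t^{-1}\log Q_t(v)\to J(v^\circ),\qquad\dist(g_t(v),D(v^\circ))\to0 .
\]
In particular $D(v^\circ)$ is nonempty.
\end{lemma}

\begin{proof}
Write $P_t(v)=\int e^{-s_tF_t}d\omega$ with $F_t=I_t-s_t^{-1}\log\ell$, and put $J^\circ=J(v^\circ)$. By \eqref{eq:loss} and the growth assumptions, $F_t\to F(v^\circ,\cdot)$ locally uniformly, and $F_t\ge|\omega|/C'-C'$. Splitting $\Omega$ into a large ball and its complement, we get for all fixed $b$ and $C$ that
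\begin{equation}\label{eq:tail}
\int_{\{F(v^\circ,\cdot)\ge b\}}(1+|\omega|)^Ce^{-s_tF_t}d\omega\le e^{-s_t(b-o(1))}.
\end{equation}
Every neighborhood of an active point has positive volume, so $P_t(v)\ge e^{-s_t(J^\circ+o(1))}$. Together with \eqref{eq:tail} at $b=J^\circ$, this gives the first limit. The second has the same proof.

Let $\omega$ have law $\nu_t=e^{-s_tF_t}d\omega/P_t(v)$. Set
\[
\psi=-\nabla\ell/\ell,\qquad g=\hat A^\cT\psi,\qquad h=\nabla I_t+dX_t^\cT\hat B^\cT\psi,
\]
so that $g_t(v)=\E_{\nu_t}[g]$ and $|\psi|\le\sqrt2$. By \eqref{eq:tail}, the laws of $(\omega,g,h)$ are tight and $g$ is uniformly integrable. Pass to any weakly convergent subsequence, and write $\E_\infty$ for expectation under its limit. It suffices to show that $\E_\infty[g]\in D(v^\circ)$.

Under the limit law, $\omega$ is active by \eqref{eq:tail}. We also have $(g,h)\in G(v^\circ,\omega)$. To see this, write
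\[
\psi=\frac{\bar\pi}{\ell}\sum_{k\ne y}\frac{\pi_k}{\bar\pi}(\be_y-\be_k).
\]
Along any convergent sequence of points of $\Omega$, every limit of $\bar\pi/\ell$ is admissible. Moreover $\pi_k/\bar\pi\to0$ unless $k$ is a largest wrong class in the limit. The claim follows because $\cD$ has a closed graph.

The function $F_t$ is locally Lipschitz on $\Omega$. Applying \eqref{eq:chain} along the coordinate lines of a chart and using Fubini's theorem, we find $h=\nabla F_t$ almost everywhere. For a compactly supported smooth vector field $Y$ on $\Omega$, integration by parts gives
\[
\E_{\nu_t}\ip{Y(\omega)}h=s_t^{-1}\,\E_{\nu_t}[\operatorname{div}Y]\to0 .
\]
Since $h$ is uniformly bounded on the support of $Y$, we get $\E_\infty\ip{Y(\omega)}h=0$ for all $Y$. Thus $\E_\infty[h\mid\omega]=0$. By convexity of $G$, we have $(\E_\infty[g\mid\omega],0)\in G(v^\circ,\omega)$ almost surely. Averaging over $\omega$ gives $\E_\infty[g]\in D(v^\circ)$.
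\end{proof}

\section{Analysis of augmented SGD as stochastic approximation}\label{app:sa}

\subsection{The rescaled recursion}

Write $\E_t$ for expectation given the batches before step $t$. Define
\[
\alpha_t=1-\frac{\eps_{t+1}}{\eps_t},\qquad\gamma_t=\eta_ts_t\eps_t\eps_{t+1},\qquad\beta_t=\gamma_tP_t(v_t),\qquad\hat\beta_t=\gamma_tQ_t(v_t)\le\beta_t .
\]
Let $\Delta_t=\eps_{t+1}(\theta_{t+1}-\theta_t)$, which is the batch average of $-\gamma_t\hat A^\cT\nabla\ell$. With $\xi_t=\Delta_t-\E_t\Delta_t$, the update \eqref{eq:sgd} becomes
\begin{equation}\label{eq:rec}
v_{t+1}=(1-\alpha_t)v_t+\Delta_t=v_t+h_tz_t+\xi_t,\qquad h_t=\alpha_t+\beta_t,\qquad z_t=\frac{\beta_tg_t(v_t)-\alpha_tv_t}{h_t}.
\end{equation}

For $0<b<a$, assumption (S) gives $s_{t+1}-s_t\le\eta_te^{-bs_t}$ for large $t$. So the increments of $e^{bs_t}$ are bounded, and $s_t=O(\log t)$. Also $\alpha_t\sim(s_{t+1}-s_t)/(Ls_t)$ and $\prod(1-\alpha_t)=0$. Hence, for some $\kappa\in(0,\frac12)$,
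\begin{equation}\label{eq:sched}
\alpha_t\to0,\qquad\sum_t\alpha_t=\infty,\qquad s_t^{-1}\log(\gamma_t/\alpha_t)\to a,\qquad\gamma_t\le t^{-6\kappa}\ \text{ for large }t .
\end{equation}

Define
\[
\cH(v)=\begin{cases}D(v)&\text{if }J(v)<a,\\ \conv(D(v)\cup\{-v\})&\text{if }J(v)=a,\\ \{-v\}&\text{if }J(v)>a.\end{cases}
\]
This map is locally bounded, with a closed graph and convex values. The inclusion $v'\in\cH(v)$ is a continuous-time form of Polyak's switching subgradient method \cite{polyak}. If $v_t\to v$ along a sequence of times tending to infinity, possibly taken from different runs, then $s_t^{-1}\log(\beta_t/\alpha_t)\to a-J(v)$ by Lemma \ref{lem:laplace} and \eqref{eq:sched}. Therefore
\begin{equation}\label{eq:drift}
\dist(z_t,\cH(v))\to0 .
\end{equation}
In particular $z_t$ is bounded on $\{|v_t|\le R\}$ for large $t$. There we also have $h_t\to0$ uniformly, since $P_t=O(s_t)$ on bounded sets.

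\subsection{Control of the noise}

\begin{lemma}\label{lem:noise}
Fix $R$ and $C_0$. The following hold for all $t$ beyond a threshold that does not depend on the initialization or on $t_0\le t$.
\begin{itemize}
\item[(a)] If $|v_t|\le R$, then $\E_t|\Delta_t|^2\le t^{-\kappa}\hat\beta_t+t^{-3}$. For linear models this holds for all $v_t$.
\item[(b)] Let $Y_\tau$ be real variables, determined by the batches up to and including step $\tau$, with $|Y_\tau|\le C_0(|\Delta_\tau|+|\Delta_\tau|^2)\mathbf 1\{|v_\tau|\le R\}$. With probability at least $1-t^{-2}$,
\[
\Big|\sum_{t\le\tau<t'}(Y_\tau-\E_\tau Y_\tau)\Big|\le t^{-\kappa}+\sum_{t\le\tau<t'}\tau^{-\kappa}\hat\beta_\tau\qquad\text{for all }t'>t .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Split the batch average of $\gamma_t|\hat A^\cT\nabla\ell|$ as $\Delta'_t+\Delta''_t$, where $\Delta'_t$ collects the samples with $|\omega|\le\log^2t$. We have $|\nabla\ell|\le\sqrt2\,\bar\pi$. We also have $|\hat A|\le C(1+|\omega|)^C$ when $|v_t|\le R$, and always for linear models. The lower bound on $I_t$ makes every polynomial moment of $\omega$ on $\{|\omega|>\log^2t\}$ of order $O(e^{-\log^2t})$. Using Jensen's inequality for the batch average, we get for large $t$
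\[
\Delta'_t\le t^{-5\kappa},\qquad\E_t\Delta_t'\le(\log t)^C\hat\beta_t,\qquad\E_t[\Delta''_t+(\Delta''_t)^2]\le t^{-20}.
\]
This proves (a).

For (b), let $Y'_\tau$ be $Y_\tau$ clipped to $[-3C_0\Delta'_\tau,3C_0\Delta'_\tau]$. Then $\E|Y_\tau-Y'_\tau|\le2C_0\tau^{-20}$. By Markov's inequality, these remainders and their conditional means contribute at most $t^{-\kappa}/2$, except with probability $O(t^{-18})$.

For large $\tau$ we have $|Y_\tau'|\le\tau^{-4\kappa}$ and $\E_\tau(Y'_\tau)^2\le\tau^{-4\kappa}\hat\beta_\tau$. Take $\vartheta=\pm t^{2\kappa}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
\[
\exp\sum_{t\le\tau<t'}\big[\vartheta(Y'_\tau-\E_\tau Y'_\tau)-\vartheta^2\E_\tau(Y'_\tau)^2\big]
\]
is a supermartingale in $t'$. By Ville's inequality it stays below $\exp(t^\kappa/2)$, except with probability $\exp(-t^\kappa/2)$. Taking logarithms and dividing by $t^{2\kappa}$ gives (b).
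\end{proof}

Call a run \emph{$R$-quiet from time $T$} if
\[
\Big|\sum_{t\le\tau<t'}\xi_\tau\mathbf 1\{|v_\tau|\le R\}\Big|\le d\,t^{-\kappa}\Big(1+\sum_{t\le\tau<t'}h_\tau\Big)\qquad\text{for all }t'>t\ge T .
\]
By Lemma \ref{lem:noise}(b), applied to each coordinate, this has probability $1-O(1/T)$. So almost surely, for every integer $R$, the run is $R$-quiet from some time. In such a run, steps taken from the ball of radius $R$ tend to zero uniformly. The rest of this appendix is deterministic.

\subsection{A descent lemma}

The next argument is of a standard type \cite{bhs,ddkl}. We need it to be uniform over runs. Let $V$ be locally Lipschitz on $\R^d$. Call a compact set $Z$ a \emph{descent set} for $V$ if $0\notin\cH(v)$ on $Z$, and every Lipschitz solution of $v'\in\cH(v)$ lying in $Z$ satisfies
\begin{equation}\label{eq:lyap}
(V\circ v)'\le-|v'|^2\qquad\text{almost everywhere}.
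\end{equation}
The \emph{duration} of a segment $v_t,\dots,v_{t'}$ is $\sum_{t\le\tau<t'}h_\tau$.

\begin{lemma}\label{lem:descent}
Let $Z\subset\{|v|\le R\}$ be a descent set for $V$.
\begin{itemize}
\item[(a)] Given $b<b'$, there is $T$ such that no run that is $R$-quiet from a time $t\ge T$ has $|v_t|\le R$, $V(v_t)\le b$ and $V(v_{t'})\ge b'$ for some $t'>t$ with all intermediate iterates in $Z$.
\item[(b)] If $Z$ is a ball, the run is eventually $R$-quiet, and $V(v_t)$ converges, then the center of $Z$ is not a limit point of $v_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $c_1>0$ with $|z|^2\ge2c_1$ for all $z\in\cH(v)$ and $v\in Z$. We claim that for each $\delta>0$, every sufficiently late quiet segment in $Z$, of duration $u$, satisfies
\begin{equation}\label{eq:descent}
V(v_{t'})\le V(v_t)+\delta-c_1u .
\end{equation}

We first prove this for $u\le2$, with $2c_1$ in place of $c_1$. If it fails, there is a sequence of counterexamples with $t\to\infty$. For each, consider the path that starts at $v_t$ and moves with velocity $z_\tau$ for time $h_\tau$, for $\tau=t,\dots,t'-1$. By quietness it stays within $o(1)$ of the corresponding iterates. These paths are uniformly Lipschitz. Along a subsequence their durations converge, the paths converge uniformly to a path in $Z$, and the velocities converge weakly in $L^2$. By \eqref{eq:drift}, Mazur's lemma and the convexity of the values of $\cH$, the limit solves $v'\in\cH(v)$. Along it $V$ decreases at rate at least $2c_1$, which is a contradiction.

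Now cut a general segment into pieces of duration in $[1,2]$ and one shorter remainder. Applying the bound just proved with tolerance $\min(\delta,c_1)$ to each piece gives \eqref{eq:descent}.

Part (a) follows from \eqref{eq:descent}, because single steps tend to zero. For (b), note that the run cannot remain in $Z$ forever, by \eqref{eq:descent} and $\sum h_t=\infty$. If the center were a limit point, the run would therefore pass infinitely often from near the center to the boundary. Since $z_t$ is bounded and the run is quiet, the durations of these passages are bounded below. Each late passage then lowers $V$ by a fixed amount, which contradicts the convergence of $V(v_t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{prop}\label{prop:stall}
Let $a$ be arbitrary. Almost surely on the event that $v_t$ is bounded, $\min(J(v_t),a)$ converges. If its limit is less than $a$, every limit point of $v_t$ is critical.
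\end{prop}

\begin{proof}
Take an integer $R>1+\sup|v_t|$. By Lemma \ref{lem:geometry}(a), every compact subset of $\{J<a\}$ without critical points is a descent set for $-J$. Suppose $\liminf J(v_t)<\min(\limsup J(v_t),a)$. By Lemma \ref{lem:geometry}(b), some interval $[b,b']$ strictly between these two numbers contains no critical value. The sequence $J(v_t)$ crosses it downward infinitely often. This contradicts Lemma \ref{lem:descent}(a) for $Z=\{|v|\le R,\ b\le J\le b'\}$. The second claim follows from Lemma \ref{lem:descent}(b).
\end{proof}

\begin{prop}\label{prop:trap}
Let $a<\infty$ be regular and $R\ge1$. There are $\delta_R>0$ and $T_R$ with the following property. If a run is $3R$-quiet from a time $t\ge T_R$ at which $|v_t|\le R$ and $J(v_t)\ge a-\delta_R$, then it fits.
\end{prop}

\begin{proof}
By regularity and compactness, there are $c_0,\delta_0>0$ such that $|g|\ge c_0$ whenever $g\in D(v)$, $|v|\le3R$ and $|J(v)-a|\le\delta_0$. Put
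\[
\Lambda=\max\Big(1+\frac{3R}{c_0},\frac{4R^2}{\delta_0}\Big),\qquad V(v)=\tfrac12|v|^2+\Lambda(a-J(v))_+,\qquad Z_0=\{V\le4R^2\}.
\]
On $Z_0$ we have $|v|\le3R$ and $J\ge a-\delta_0$. We check \eqref{eq:lyap} for solutions in $Z_0$, using Lemma \ref{lem:geometry}(a).
\begin{itemize}
\item Where $J>a$, we have $v'=-v$, so $(V\circ v)'=-|v'|^2$.
\item Where $J<a$, we have $v'\in D(v)$, so $(V\circ v)'=\ip v{v'}-\Lambda|v'|^2\le(3R/c_0-\Lambda)|v'|^2\le-|v'|^2$.
\item At almost every time with $J=a$, both $J\circ v$ and $(a-J\circ v)_+$ have derivative zero. Write $v'=-\mu v+(1-\mu)g$ with $\mu\in[0,1]$ and $g\in D(v)$. Then $\ip g{v'}=0$, so $|v'|^2=-\mu\ip v{v'}$. Hence $(V\circ v)'=\ip v{v'}\le-|v'|^2$.
\end{itemize}

Next suppose $v\in Z_0$ and $0\in\cH(v)$. The case $J(v)<a$ is excluded by the choice of $\delta_0$. Since $J(0)=0<a$, we have $v\neq0$, which excludes $J(v)>a$. So $J(v)=a$ and $\mu v=(1-\mu)g$, with $v$ and $g$ both nonzero. Thus $v$ is a KKT point. By Lemma \ref{lem:geometry}(b), $V$ takes finitely many values at such points. If $[b,b']\subset[0,4R^2]$ avoids these values, then $\{b\le V\le b'\}$ is a descent set.

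Take $\delta_R=1/(2\Lambda)$, so that $V(v_t)\le R^2$ at the given time. Fix one such interval inside $(R^2,2R^2)$, and let $T_R$ be given by Lemma \ref{lem:descent}(a). Then $V<2R^2$ for the rest of the run. Applying the same lemma to the other intervals shows that $V(v_t)$ converges. Limit points lie in the interior of $Z_0$, so by Lemma \ref{lem:descent}(b) they are KKT points. Hence $J(v_t)\to a$ and $|v_t|$ converges. Lemma \ref{lem:laplace} gives the asymptotics of the loss.
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. The first assertion is Lemma \ref{lem:geometry}(b). If $v_t$ has a feasible limit point, the run almost surely fits by Proposition \ref{prop:trap}. If it has none and is bounded, the limit in Proposition \ref{prop:stall} is less than $a$. The run then stalls, and Lemma \ref{lem:laplace} gives its loss. In the remaining case it escapes. The three outcomes are clearly exclusive.\hfill$\square$

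\section{Analysis of deep networks from initialization}\label{app:deep}

\subsection{Proof of Theorem \ref{thm:deep}}

We show that the run reaches the hypothesis of Proposition \ref{prop:trap} before the hidden layers move far. The tool is the perceptron argument of \cite{novikoff}; see \cite{jt2} for its use with wide networks.

By compactness of the visible set, we can rescale $U$ and choose $\rho>0$ so that $U\phi(w,\eps,X_t(\omega))$ has margin at least $1$ whenever $|w-w^\circ|\le\rho$, $0\le\eps\le\rho$, $\omega$ is visible and $t$ is large. Write $v_t=(W_t,w_t)$ and $\Delta_t=(\Delta_t^W,\Delta_t^w)$. Then $v_{t_0}=(0,Mw^\circ)$. Fix $M\ge1$, put
\[
\mathcal C=\{|W|\le1,\ |w-Mw^\circ|\le\rho\},
\]
and choose $R\ge1$ with $\mathcal C\subset\{|v|\le R\}$. Let $t_1$ be the first time at which $v_t\notin\mathcal C$ or $J(v_t)\ge a-\delta_R$. Below, constants $C$ do not depend on $M$. The notation $o(\cdot)$ refers to $t_0\to\infty$ with $M$ fixed, uniformly in $t$.

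For $t<t_1$, Lemma \ref{lem:laplace} gives $Q_t(v_t)\ge e^{-s_t(a-\delta_R/2)}$. So $\alpha_t=o(\hat\beta_t)$ by \eqref{eq:sched}. We have
\[
\E_t\Delta_t=\gamma_t\,\E_t\sum_{k\ne y}\pi_k\hat A^\cT(\be_y-\be_k),\qquad\hat\beta_t=\gamma_t\,\E_t\sum_{k\ne y}\pi_k .
\]
Examples that are not visible contribute $o(\hat\beta_t)$ to both expressions, by the analogue of \eqref{eq:tail} for $I_t$. So do the terms where $f=f(v_t,\eps_t,X_t(\omega))$ has $f_y-f_k>a$, because there $\pi_k\le e^{-as_t}$.

In each remaining term, the $W$-component of $\hat A^\cT(\be_y-\be_k)$ is $(\be_y-\be_k)\phi^\cT$. Its inner product with $U$ is at least $M^{L-1}$ by homogeneity. Its inner product with $W_t$ is $f_y-f_k\le a$. The $w$-component has norm at most $CM^{L-2}$. Thus
\begin{gather*}
\ip U{\E_t\Delta_t^W}\ge(M^{L-1}-o(1))\hat\beta_t,\qquad\ip{W_t}{\E_t\Delta_t^W}\le(a+o(1))\hat\beta_t,\\
|\E_t\Delta_t^w|\le(CM^{L-2}+o(1))\hat\beta_t .
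\end{gather*}

Apply Lemma \ref{lem:noise}, starting from $t_0$ and stopping at $t_1$, to the coordinates of $\Delta_t$ and to
\[
2(1-\alpha_t)\ip{W_t}{\Delta_t^W}+|\Delta_t^W|^2\ \ge\ |W_{t+1}|^2-|W_t|^2 .
\]
Put $S_t=\sum_{t_0\le\tau<t}\hat\beta_\tau$. With probability $1-o(1)$, for all finite $t\le t_1$,
\begin{gather*}
|U||W_t|\ge\tfrac12M^{L-1}S_t-o(1),\qquad|W_t|^2\le3aS_t+o(1),\\
|w_t-Mw^\circ|\le CM^{L-2}S_t+o(1).
\end{gather*}
The first two bounds give $S_t\le CM^{2-2L}+o(1)$. Hence
\[
|W_t|\le CM^{1-L}+o(1),\qquad|w_t-Mw^\circ|\le CM^{-L}+o(1).
\]
For large $M$, and then large $t_0$, it follows that $v_t\in\mathcal C$ for all finite $t\le t_1$. Since $S_t$ is bounded while $\hat\beta_t\ge\alpha_t$ and $\sum\alpha_t=\infty$, the time $t_1$ is finite. So $|v_{t_1}|\le R$ and $J(v_{t_1})\ge a-\delta_R$. The run is $3R$-quiet from $t_0$ with probability $1-o(1)$, and Proposition \ref{prop:trap} completes the proof.\hfill$\square$

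\subsection{Random features separate the visible examples}

\begin{lemma}\label{lem:features}
Let $a<\infty$, and suppose no visible input carries two labels. Consider fully connected ReLU networks of depth $L\ge2$ with biases in the first layer. For every $\delta>0$ there are widths for which independent standard Gaussian weights $w^\circ$ separate the visible examples with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Suppose that the vectors entering a layer form, for each class, a compact set, that these sets lie in a common open half-space through the origin, and that no ray from the origin meets two of them. This holds for the vectors $(X(\omega),1)$ entering the first layer.

Rescale each vector onto an affine hyperplane parallel to the boundary of the half-space. The classes remain disjoint and compact. On this hyperplane, homogeneous ReLU units are ReLU units with biases, whose span is dense in the continuous functions on any compact set \cite{leshno}. So finitely many units separate the classes. The directions of an infinite Gaussian sequence are almost surely dense, and separation is an open condition. Therefore a random layer separates the classes with probability tending to $1$ as its width grows.

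Separated features are nonnegative and nonzero, and no ray meets two classes. So the supposition holds for the next layer. Choose the widths one layer at a time.
\end{proof}

\section{Analysis of linear models}\label{app:linear}

Here $L=1$, the function $P_t$ is convex, and $\E_t\Delta_t=-(\gamma_t/s_t)\nabla P_t(v_t)$. We condition on the initialization, so that all second moments are finite. For any $\bar v$, convexity of the squared norm gives
\[
|v_{t+1}-\bar v|^2\le(1-\alpha_t)\Big|v_t-\bar v+\frac{\Delta_t}{1-\alpha_t}\Big|^2+\alpha_t|\bar v|^2 .
\]
Expand the square, and use convexity of $P_t$, Lemma \ref{lem:noise}(a) and $s_t=O(\log t)$. For large $t$ we obtain
\begin{equation}\label{eq:fejer}
\E_t|v_{t+1}-\bar v|^2\le(1-\alpha_t)|v_t-\bar v|^2-\frac{\beta_t}{s_t}+\alpha_t|\bar v|^2+\frac{2\gamma_tP_t(\bar v)}{s_t}+t^{-2}.
\end{equation}
Put $\iota_t=\alpha_t+\gamma_tP_t(\bar v)/s_t$. This sequence is deterministic and has infinite sum. Summing \eqref{eq:fejer} shows that the partial sums of $\E[\alpha_t|v_t-\bar v|^2+\beta_t/s_t]$ are at most $C+C\sum\iota_t$. By Fatou's lemma, almost surely
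\begin{equation}\label{eq:fatou}
\liminf_{t\to\infty}\ \frac{\alpha_t|v_t-\bar v|^2+\beta_t/s_t}{\iota_t}<\infty .
\end{equation}
Along a subsequence on which this ratio is bounded, \eqref{eq:sched} and Lemma \ref{lem:laplace} give
\begin{equation}\label{eq:subseq}
P_t(v_t)\le\exp\big(-s_t[\min(a,J(\bar v))-o(1)]\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\bar v$ have positive margin on the visible set. By compactness its margin is bounded below by a positive number on $\{I\le a+\delta\}$ for some $\delta>0$. After rescaling $\bar v$ we may therefore assume $J(\bar v)>a$.

First we check that $a$ is regular. Suppose $J(v)=a$ and that $0$ is a combination, with positive weights, of terms $\lambda p$ as in \eqref{eq:D}. Active points are visible, so $\ip p{\bar v}\ge m(\bar v,\omega)>0$. Hence every $\lambda$ is zero, and $\nabla I(\omega)=0$. But $I(\omega)=a$ by Lemma \ref{lem:geometry}(c), contrary to our assumption.

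Since $J(\bar v)>a$, we have $\iota_t\sim\alpha_t$. By \eqref{eq:fatou}, \eqref{eq:subseq} and Lemma \ref{lem:laplace}, the sequence $v_t$ has a feasible limit point. So the run fits by Theorem \ref{thm:main}.

Finally, let $v$ satisfy \eqref{eq:kkt} and let $v'$ be feasible. Since $\nabla I\ne0$ on $\{I=a\}$, the constraints on $v'$ extend by continuity to all visible $\omega$. Therefore
\[
\ip{p_l}{v'}\ge m(v',\omega_l)\ge a-I(\omega_l)=\ip{p_l}v .
\]
Summing with weights $\mu_l$ gives $\ip v{v'}\ge|v|^2$. So every KKT point is the unique feasible point of least norm.
\end{proof}

\section{Analysis of the special cases}\label{app:special}

\subsection{Proofs of Corollaries \ref{cor:noise} and \ref{cor:compose}}

For Gaussian noise, substitute $I=|\zeta|^2/2$ and $z=\sqrt c\,\zeta$ into \eqref{eq:P}. This gives the constraints in parts (a) and (b). The last claim of (b) holds because $v_t$ approaches a compact set of feasible points and $\eps_t\to0$.

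For (c), the definition of $J$ gives $j\le\rad(v)^2/(2c)$. Write $0\in D(v)$ as a combination with positive weights. By Lemma \ref{lem:geometry}(c), the points $(i_l,\zeta_l)$ involved have nonpositive margin and $|\zeta_l|^2=2j$. Hence $\rad(v)=\sqrt{2cj}$. The last condition in \eqref{eq:D} reads $\zeta_l+\lambda_l\sqrt c\,q_l=0$. So $q_l$ is a negative multiple of $\zeta_l$, and $\lambda_l=\sqrt{2j/c}\,/|q_l|>0$. Admissibility forces the margin to be zero. Substituting for $\lambda_l$ gives \eqref{eq:radstat}.

In Corollary \ref{cor:compose}, $\Omega$ is the finite set of allowed pairs $(i,S)$, with $I=\chi_S$ and $X=T_Sx_i$. By Lemma \ref{lem:geometry}(c), every critical value is a value of $I$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:gauss}}

Minimizing over the direction of $\zeta$ gives
\[
J(v)=\min_i\min_{u\ge0}\Big[\frac{u^2}2+\big(y_i\ip v{x_i}-\sqrt c\,|v|_\Sigma u\big)_+\Big].
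\]
So $J(v)\ge a$ if and only if each $y_i\ip v{x_i}$ is at least the maximum of $a-u^2/2+\sqrt c\,|v|_\Sigma u$ over $0\le u\le\sqrt{2a}$. This is the constraint in (a). The margin of $w_*$ on visible examples is at least $r_*-r$, so part (a) follows from Theorem \ref{thm:linear} and its proof.

Now let $r\ge r_*$, and put $j_*=r_*^2/(2c)\le a$. For $v\ne0$, choosing $u$ to cancel the positive part shows that
\[
J(v)\le\frac{(\min_iy_i\ip v{x_i})_+^2}{2c|v|_\Sigma^2}\le j_* .
\]
Hence $J(v)=j_*$ is possible only for positive multiples of $w_*$. It does hold for $\bar v=(r_*/c)w_*$.

Suppose for the moment that $v_t$ is bounded. Then \eqref{eq:subseq} gives $\limsup J(v_t)=j_*$, and Proposition \ref{prop:stall} gives $J(v_t)\to j_*$. This proves (b). It remains to prove boundedness.

Given $i$, the margin $q$ of $\theta_t$ on the noisy input is $\cN(\mu,\varsigma^2)$, where $\mu=y_i\ip{\theta_t}{x_i}$ and $\varsigma^2=\sigma_t^2|\theta_t|_\Sigma^2$. There is $R_0$ such that $\varsigma\ge1$ and $\mu/\varsigma^2\le1/4$ whenever $|v_t|\ge R_0$ and $t$ is large. After reweighting by $\bar\pi=1/(1+e^q)$, the density of $q$ is proportional to
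\[
e^{(\mu/\varsigma^2-1/2)q}\,\frac{e^{-q^2/(2\varsigma^2)}}{\cosh(q/2)} .
\]
This is an exponential tilt of a symmetric density, so its mean increases with the tilt. At tilt $-1/4$ the mean is a negative continuous function of $\varsigma^{-2}\in[0,1]$. So the mean is at most $-c_0$ for an absolute constant $c_0>0$. Therefore
\[
\E_t\ip{v_t}{\Delta_t}=\frac{\gamma_t}{s_t}\E_t[q\bar\pi]\le-\frac{c_0\hat\beta_t}{s_t}.
\]
Put
\[
Y_t=2(1-\alpha_t)\ip{v_t}{\Delta_t}+|\Delta_t|^2=\frac{|\theta_{t+1}|^2-|\theta_t|^2}{s_{t+1}^2}\ \ge\ |v_{t+1}|^2-|v_t|^2 .
\]
By Lemma \ref{lem:noise}(a), for large $t$,
\begin{equation}\label{eq:inward}
\E_tY_t\le-c_0\hat\beta_t/s_t+t^{-3}\qquad\text{when }|v_t|\ge R_0 .
\end{equation}

Start the process $|\theta_t|^2+\sum_{\tau\ge t}s_{\tau+1}^2\tau^{-3}$ at any large time and stop it when $|v_t|<R_0$. By \eqref{eq:inward} it is a nonnegative supermartingale, so it converges almost surely. If it were never stopped, $v_t$ would tend to $0$, which is absurd. Hence $|v_t|<R_0$ infinitely often, almost surely.

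Finally, apply Lemma \ref{lem:noise}(b) to $Y_t\mathbf 1\{|v_t|\le R_0+2\}$, together with the Borel--Cantelli lemma. Since $\tau^{-\kappa}\le c_0/s_\tau$ for large $\tau$, the bound \eqref{eq:inward} shows that $|v_t|^2$ increases by at most $o(1)$ over any late segment in $\{R_0\le|v|\le R_0+2\}$. Single steps from the ball of radius $R_0+2$ tend to zero. So $\limsup|v_t|\le R_0$ almost surely, which completes the proof.\hfill$\square$

\end{document}
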